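\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Fcl}{\mathcal F_{\mu,L}}
\newcommand{\Fq}{\mathcal F_{q,1}}
\newcommand{\Rat}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Minimax Optimality and Uniqueness of ITEM-GG:\\
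a Short Proof by a Fixed-Point Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vernimmen, Glineur, Goujaud and Taylor proved that ITEM-GG is the only minimax
optimal nonadaptive linear-span method for reducing the gradient norm of a smooth
strongly convex function. Their proof passes to the dual of a semidefinite program
and analyzes all certificates of all methods.

We prove the same theorem directly, with explicit functions. To every candidate
output we attach a function whose gradient is large at that point, as one
sum-of-squares identity shows. By Brouwer's fixed-point theorem, some candidate is
the actual output of the method on the function attached to it, unless the method
overshoots. This gives the lower bound, also for adaptive methods whose iterates
depend continuously on the observed gradients. A one-parameter perturbation of the
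same functions determines every iterate of an optimal method, which gives
uniqueness.
\end{abstract}

\section{Introduction}

Lower bounds for first-order methods are usually proved with a function that hides
one coordinate until the budget of gradient evaluations is spent. This works well for
the distance to the minimizer, since the hidden coordinate is an error that no output
can remove. For the gradient norm, the known exact lower bounds were obtained in a
less direct way, through duality. We show that hiding a coordinate still suffices,
provided that the function is chosen according to the output of the method.

Let $0<\mu<L$, and let $\Fcl$ be the class of $L$-smooth, $\mu$-strongly convex
functions on $\R^d$. A \emph{nonadaptive linear-span method} with $N$ steps is given
by an arbitrary lower-triangular matrix $H\in\R^{N\times N}$ and iterates
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\frac1L\sum_{i=0}^kH_{k,i}\nabla f(x_i),\qquad k=0,\dots,N-1.
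\end{equation}
Its worst case for the gradient-to-gradient criterion is
\[
\Rat(H):=\sup\left\{\frac{\norm{\nabla f(x_N)}^2}{\norm{\nabla f(x_0)}^2}\ :\
f\in\Fcl,\ x_0\in\R^d,\ \nabla f(x_0)\neq0\right\}.
\]

Shu and Wang~\cite{shuwang} introduced ITEM-GG as the $H$-dual~\cite{kim2023} of the
Information-Theoretic Exact Method~\cite{item}, and proved its guarantee for this
criterion. Vernimmen, Glineur, Goujaud and Taylor~\cite[Theorem~5.4]{vggt} then
showed that it is the unique minimizer of $\Rat$ when $d\ge N+1$. This is the result
of~\cite{vggt} with the most demanding proof, and the one that we prove again here
(Theorem~\ref{thm:main}).

The only earlier proof that we know of, in~\cite[Appendix~C.5]{vggt}, follows a
strategy of Grimmer, Jo and Park~\cite{gjp}. It writes $\Rat(H)$ as a semidefinite
program by Performance Estimation~\cite{droriteboulle,thg}, establishes strong
duality, and reduces an arbitrary matrix of multipliers to scalars by successive
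Schur complements. For uniqueness, it takes a sequence of nearly optimal
certificates, undoes the eliminations to find their limit, and recovers the method
from this limit. None of these steps is needed below. Besides elementary convexity,
we only use Brouwer's theorem~\cite{brouwer}: every continuous map from a closed
Euclidean ball to itself has a fixed point.

The argument has three parts.
\begin{enumerate}
\item \textbf{A hard function for each output (Sections~\ref{sec:chain}
and~\ref{sec:family}).} For every candidate output $\xi$, a scalar recursion defines
a function $F_\xi$ that reveals one coordinate per query and has a large gradient
at~$\xi$.
\item \textbf{Minimax optimality (Section~\ref{sec:brouwer}).} The output of the
method on $F_\xi$ is continuous in $\xi$, and a fixed point gives the lower bound.
\item \textbf{Uniqueness (Section~\ref{sec:unique}).} All optimal methods have the
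same fixed point. If one of their iterates on the corresponding function departed
from an explicit position, a nearby function would be strictly harder.
\end{enumerate}

Our functions are zero-chains in the terminology of~\cite{carmon}, and are variants
of those of Drori and Taylor~\cite{droritaylor}. Their description by a projection
onto a polytope is due to Drori~\cite{drori2026}, and the scalar relation
in~\eqref{eq:chain} is the equality case of one of his conditions. One function of
this type is used in~\cite{vggt} for the gradient-to-distance criterion
(Remark~\ref{rem:gd}). Zoll and Grimmer~\cite{zollgrimmer} also identify optimal
methods from their run on a hard instance, in the nonsmooth setting and by
complementary slackness. To our knowledge, the choice of the parameters from the
output, the fixed-point step and the perturbation are new. The upper bound is not
new. Appendix~\ref{app:rate} proves it so that the text is self-contained.

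\section{ITEM-GG and its minimax theorem}
\label{sec:statement}

Let $q:=\mu/L$. The sequence of ITEM starts at $A_0=0$ and is defined by
\begin{equation}\label{eq:A}
\alpha_n:=\sqrt{1+A_n},\qquad
\beta_n:=\sqrt{1+qA_n},\qquad
A_{n+1}:=\Bigl(\frac{\alpha_n+\beta_n}{1-q}\Bigr)^2 .
\end{equation}
It is strictly increasing, and $\alpha_n^2-\beta_n^2=(1-q)A_n$. For a fixed horizon
$N\ge1$, we set
\[
\tau:=\frac1{1+qA_N}<1 .
\]
Algorithm~\ref{alg:itemgg} is ITEM-GG in the form of~\cite[Algorithm~3]{vggt}, with
the coefficients
\begin{equation}\label{eq:coeffs}
w_n=\frac{2\alpha_n}{(1-q)\sqrt{A_{n+2}}}\ \ (n\le N-2),\qquad
w_{N-1}=\frac{\alpha_{N-1}}{\beta_N},\qquad
\theta_n=\frac{A_n}{A_n+(1-q)A_{n+1}} .
\end{equation}

\begin{algorithm}[H]
\caption{ITEM-GG}
\label{alg:itemgg}
\begin{algorithmic}[1]
\State $m_0\gets0$
\For{$k=0,\dots,N-1$}
\State $m_{k+1}\gets w_{N-1-k}\bigl(\nabla f(x_k)+\theta_{N-k}m_k\bigr)$
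\State $x_{k+1}\gets x_k-\frac1L\bigl(\nabla f(x_k)+m_{k+1}\bigr)$
\EndFor
\State \Return $x_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[rate of ITEM-GG, \cite{shuwang,vggt}]\label{prop:rate}
The matrix $H$ of ITEM-GG satisfies $\Rat(H)\le\tau$.
\end{proposition}

\begin{proof}
The calculation is in Appendix~\ref{app:rate}.
\end{proof}

\begin{theorem}[minimax optimality and uniqueness, \cite{vggt}]\label{thm:main}
Let $N\ge1$ and $d\ge N+1$. Every method~\eqref{eq:method} satisfies
$\Rat(H)\ge\tau$, and equality holds if and only if the method is ITEM-GG.
\end{theorem}

Section~\ref{sec:lower} proves the inequality, and Section~\ref{sec:unique} proves
that at most one matrix gives equality. By Proposition~\ref{prop:rate}, this matrix
is that of ITEM-GG.

After dividing $f$ by $L$, we have $L=1$ and $\mu=q$, which we assume from here on.
We denote the canonical basis of $\R^d$ by $e_0,\dots,e_{d-1}$, and write
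$x^{(j)}:=\ip{x}{e_j}$, $E_k:=\operatorname{span}\{e_j:j<k\}$ and
$c_+:=\max(c,0)$.

\section{The lower bound}
\label{sec:lower}

\subsection{Polytope functions and truncated runs}
\label{sec:chain}

Take a vector $\eta=\sum_{k=0}^N\eta_ke_k$ and points $v_k\in a_ke_k+E_k$,
$0\le k\le N$, where $a_0=1$ and $a_k\ge0$. Let $\Pi_k$ be the projection onto
$K_k:=\conv\{v_0,\dots,v_k\}$, and define
\begin{equation}\label{eq:F}
z(x):=(1-q)x+\eta,\qquad
F(x):=\frac q2\norm x^2+\frac{\norm{z(x)}^2-\dist^2(z(x),K_N)}{2(1-q)} .
\end{equation}
The gradient of $\frac12\dist^2(\cdot,K_N)$ is $\mathrm{Id}-\Pi_N$, so
\[
\nabla F(x)=qx+\Pi_Nz(x).
\]
Projections are monotone and nonexpansive, hence $F\in\Fq$. Recall that $s=\Pi_kz$
if and only if
\begin{equation}\label{eq:proj}
s\in K_k\qquad\text{and}\qquad\ip{z-s}{v_j-s}\le0\quad\text{for all }j\le k .
\end{equation}
These conditions are preserved under limits, so the locally bounded map
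$(z,v_0,\dots,v_k)\mapsto\Pi_kz$ is continuous.

\begin{definition}[truncated run]
The \emph{truncated run} of a method starts at $x_0=0$ and, for $k<N$, uses the
vector $qx_k+s_k$ in place of the gradient at $x_k$, where $s_k:=\Pi_kz(x_k)$. Its
\emph{residuals} are $r_k:=z(x_k)-s_k$.
\end{definition}

By induction, $x_k\in E_k$ and $s_k\in E_{k+1}$. For $k\le j<N$, we therefore have
\begin{equation}\label{eq:coords}
r_k^{(j)}=\eta_j-s_k^{(j)},\qquad r_k^{(j+1)}=\eta_{j+1},\qquad s_k^{(j)}\le a_j,
\qquad s_k^{(j)}=0\ \text{ if }k<j .
\end{equation}

\begin{lemma}[chain property]\label{lem:chain}
(i) If $\ip{r_k}{v_{j+1}-v_j}\le0$ whenever $0\le k\le j<N$, then the truncated run
is the run of the method on $F$ from $x_0=0$, and $\nabla F(0)=e_0$.\\
(ii) This hypothesis holds if there are $t_0,\dots,t_{N-1}\ge0$ such that
\begin{equation}\label{eq:chain}
v_{k+1}=v_k-t_ke_k+a_{k+1}e_{k+1},\qquad
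a_{k+1}\eta_{k+1}=t_k(\eta_k-a_k)\qquad(0\le k<N).
\end{equation}
\end{lemma}

\begin{proof}
(i) For $j>k$, we get $\ip{r_k}{v_j-s_k}\le\ip{r_k}{v_k-s_k}\le0$. Thus
$s_k=\Pi_Nz(x_k)$ by~\eqref{eq:proj}, that is, $qx_k+s_k=\nabla F(x_k)$. For $k=0$,
this vector is $v_0=e_0$.

(ii) By~\eqref{eq:coords},
$\ip{r_k}{v_{j+1}-v_j}=a_{j+1}\eta_{j+1}-t_j\bigl(\eta_j-s_k^{(j)}\bigr)
=-t_j\bigl(a_j-s_k^{(j)}\bigr)\le0$.
\end{proof}

\subsection{A hard function for each output}
\label{sec:family}

We fix $(a_0,\eta_0)$ and put each later pair $(a_k,\eta_k)$ on a fixed ray, at a
position $\gamma_k\ge0$:
\begin{equation}\label{eq:param}
\begin{gathered}
\gamma_0:=\tau,\qquad a_0:=1,\qquad\eta_0:=1+\frac{1-q}2A_N\tau,\\
(a_k,\eta_k):=\frac{\alpha_n+\beta_n}2\,\gamma_k\,(\beta_n,\alpha_n)
\qquad(1\le k\le N,\ n=N-k).
\end{gathered}
\end{equation}
For all $0\le k\le N$, this gives
\begin{equation}\label{eq:gap}
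\eta_k-a_k=\frac{1-q}2A_{N-k}\gamma_k,\qquad a_k\ge(1+qA_{N-k})\gamma_k .
\end{equation}
Moreover, $a_N=\eta_N=\gamma_N$. The rays are chosen so that the following
computation telescopes. It is the only place in the proofs of the lower bound and of
uniqueness where the recursion for $A_{n+1}$ is used.

\begin{lemma}[sum-of-squares identity]\label{lem:identity}
Let $\xi\in E_N$, $t_0,\dots,t_{N-1}\in\R$ and $\gamma_1,\dots,\gamma_N\ge0$. With
the parameters~\eqref{eq:param}, set $D_k:=a_{k+1}\eta_{k+1}-t_k(\eta_k-a_k)$ and
\[
v:=\sum_{k<N}(a_k-t_k)e_k+a_Ne_N,\qquad y:=z(\xi)-v,\qquad G:=q\xi+v .
\]
Then
\begin{equation}\label{eq:identity}
\boxed{\;\norm G^2=\tau+\sum_{k<N}\Bigl[\bigl(G^{(k)}-\gamma_k\bigr)^2
+\frac{2q}{1-q}\,\gamma_ky^{(k)}+\frac{4D_k}{(1-q)^2A_{N-k}}\Bigr].\;}
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_k:=2a_k\gamma_k-(1+qA_{N-k})\gamma_k^2$, so that $Q_0=\tau$ and
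$Q_N=a_N^2=(G^{(N)})^2$. For $k<N$ and $n=N-k-1$, equations~\eqref{eq:param},
\eqref{eq:A} and~\eqref{eq:gap} give in turn
\[
Q_{k+1}=\alpha_n\beta_n\gamma_{k+1}^2=\frac{4a_{k+1}\eta_{k+1}}{(1-q)^2A_{N-k}}
=\frac{2\gamma_kt_k}{1-q}+\frac{4D_k}{(1-q)^2A_{N-k}} .
\]
Next, eliminate $\xi^{(k)}$ between $y^{(k)}=(1-q)\xi^{(k)}+\eta_k-a_k+t_k$ and
$G^{(k)}=q\xi^{(k)}+a_k-t_k$. By~\eqref{eq:gap}, the result is
\begin{equation}\label{eq:Gk}
G^{(k)}=a_k-\frac q2A_{N-k}\gamma_k+\frac{qy^{(k)}-t_k}{1-q}.
\end{equation}
Consequently,
\[
(G^{(k)})^2-\bigl(G^{(k)}-\gamma_k\bigr)^2=2\gamma_kG^{(k)}-\gamma_k^2
=Q_k-Q_{k+1}+\frac{2q}{1-q}\,\gamma_ky^{(k)}+\frac{4D_k}{(1-q)^2A_{N-k}} .
\]
Sum over $k<N$ and add $(G^{(N)})^2=Q_N$.
\end{proof}

Now let a candidate output $\xi\in E_N$ be given. For $k=0,\dots,N-1$ in this order,
set
\begin{equation}\label{eq:t}
t_k:=\bigl(a_k-\eta_k-(1-q)\xi^{(k)}\bigr)_+ ,
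\end{equation}
and define $\gamma_{k+1}\ge0$ and $v_{k+1}$ by~\eqref{eq:chain}. This is possible in
exactly one way, because $a_{k+1}\eta_{k+1}$ is a positive multiple of
$\gamma_{k+1}^2$ and $t_k(\eta_k-a_k)\ge0$. All these parameters are continuous in
$\xi$. We call $F_\xi$ the resulting function~\eqref{eq:F}.

\begin{lemma}[gradient at the candidate output]\label{lem:hard}
For every $\xi\in E_N$, $\norm{\nabla F_\xi(\xi)}^2\ge\tau$. Equality holds for at
most one $\xi$, and all the numbers $a_k$ and $t_k$ of this $\xi$ are positive.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:identity}, we have $v=v_N$, $D_k=0$ and $y^{(N)}=0$.
By~\eqref{eq:t}, $y^{(k)}\ge0$ and $t_ky^{(k)}=0$ for $k<N$. Hence
$\ip y{v_{k+1}-v_k}=a_{k+1}y^{(k+1)}\ge0$, so that $\ip y{v_j-v_N}\le0$ for all $j$.
By~\eqref{eq:proj}, $\Pi_Nz(\xi)=v_N$ and $\nabla F_\xi(\xi)=G$. The inequality now
follows from~\eqref{eq:identity}.

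Suppose that equality holds and that $\gamma_k>0$ for some $k<N$, as is the case for
$k=0$. Then $y^{(k)}=0$ and $G^{(k)}=\gamma_k$, so~\eqref{eq:Gk} and~\eqref{eq:gap}
give
\[
t_k=(1-q)\Bigl(a_k-\bigl(1+\tfrac q2A_{N-k}\bigr)\gamma_k\Bigr)>0 .
\]
This determines $\xi^{(k)}$ by~\eqref{eq:t} and $\gamma_{k+1}>0$
by~\eqref{eq:chain}. Induction on $k$ completes the proof.
\end{proof}

For example, if $N=1$ and $\xi=-he_0$ with $h\ge2/(1+q)^2$, the identity reads
$\norm{\nabla F_\xi(\xi)}^2=\tau+\bigl(h-\frac2{1+q}\bigr)^2$, which displays the
classical optimal step size.

\subsection{Minimax optimality}
\label{sec:brouwer}

Let $B:=\{\xi\in E_N:\norm\xi\le2/q\}$, with projection $\Pi_B$. An output outside
this ball is worse than the starting point. Indeed, if $f\in\Fq$ and
$\nabla f(0)=e_0$, strong convexity gives
\begin{equation}\label{eq:far}
\norm{\nabla f(x)}\ge q\norm x-1>1\qquad\text{for all }x\in E_N\setminus B .
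\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $x_N(\xi)\in E_N$ be the output of the truncated run with the parameters of
$F_\xi$. It is continuous in $\xi$. By Lemma~\ref{lem:chain}, it is the output of the
method on $F_\xi$ from $x_0=0$, and $\nabla F_\xi(0)=e_0$. By Brouwer's theorem, the
map
\[
T:B\to B,\qquad T(\xi):=\Pi_B\,x_N(\xi),
\]
has a fixed point $\xi$. If $x_N(\xi)\notin B$, then $\Rat(H)>1>\tau$
by~\eqref{eq:far}. Otherwise $x_N(\xi)=\xi$, and
$\Rat(H)\ge\norm{\nabla F_\xi(\xi)}^2\ge\tau$ by Lemma~\ref{lem:hard}.
\end{proof}

\begin{remark}[continuous adaptive methods]
The proof only uses that $x_k-x_0$ lies in the span of the earlier gradients and is a
continuous function of them. The lower bound thus holds for all methods with these
two properties. We make no claim about discontinuous adaptive methods.
\end{remark}

\begin{remark}[gradient-to-distance criterion]\label{rem:gd}
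Lemma~\ref{lem:chain} applies to every linear-span method, continuous or not. It also
yields the other lower bound of~\cite[Theorem~4.6]{vggt}, whose proof imports the
chain property from~\cite{drori2026}. In place of~\eqref{eq:param}, take the
parameters of~\cite{vggt}: $a_0=1$, $\eta_0=(1+q)/(2q)$, $a_k=\sqrt q\,\eta_k$ for
$0<k<N$, $a_N=q\eta_N$, and $t_k=a_k-q\eta_k$. Then~\eqref{eq:chain} amounts to
$a_k\eta_k=(1-\sqrt q)^{2k-2}(1-q)^2/(4q)$ for $k\ge1$. Since $v_N=q\eta=z(-\eta)$,
the minimizer of $F$ is $-\eta$. Its distance to $x_N\in E_N$ is at least
$\eta_N=(1+\sqrt q)(1-\sqrt q)^N/(2q)$.
\end{remark}

\section{Uniqueness of the optimal method}
\label{sec:unique}

Assume that $\Rat(H)=\tau$. By the proof above, every fixed point $\xi$ of $T$
satisfies $x_N(\xi)=\xi$ and gives equality in Lemma~\ref{lem:hard}. Hence $T$ has a
single fixed point $\xi^\star$, which does not depend on $H$. A star marks the
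parameters of $F_{\xi^\star}$, which do not depend on $H$ either, as well as the run
of the method on this function. We show that this run is the same for all optimal
methods.

\begin{lemma}[residuals of an optimal method]\label{lem:residual}
If $\Rat(H)=\tau$, then
\[
r_\ell^{\star(i)}=\frac{1-q}2A_{N-\ell}\,\gamma_i^\star\qquad(0\le i\le\ell<N).
\]
\end{lemma}

The idea is to move a small multiple of $e_i$ between the edges $v_{i+1}-v_i$ and
$v_{\ell+1}-v_\ell$. The chain property then allows a defect $D_\ell$ in exchange for
a defect $D_i$, and the exchange increases~\eqref{eq:identity} unless the residual
has the stated value.

\begin{proof}
Suppose that the two sides differ for some pair $(i,\ell)$, and fix a number $\omega$
strictly between them. We let $\varepsilon\to0$ with the sign for which
\begin{equation}\label{eq:sign}
\varepsilon\,\frac{1-q}2A_{N-\ell}\,\gamma_i^\star\ <\ \varepsilon\,\omega\ <\
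\varepsilon\,r_\ell^{\star(i)} .
\end{equation}

\emph{The perturbed functions.} Repeat the construction of $F_\xi$
with~\eqref{eq:param} and~\eqref{eq:t} unchanged, but with~\eqref{eq:chain} replaced
by
\begin{align*}
v_{k+1}&=v_k-t_k'e_k+a_{k+1}e_{k+1}-\varepsilon\delta_{k\ell}\,e_i,\\
a_{k+1}\eta_{k+1}&=\bigl(t_k'(\eta_k-a_k)+\varepsilon\delta_{k\ell}\,\omega\bigr)_+ ,
\end{align*}
where $t_k':=t_k-\varepsilon\delta_{ki}$ and $\delta$ is the Kronecker symbol. We
still have $v_k\in a_ke_k+E_k$. The two multiples of $\varepsilon e_i$ cancel in
$v_N$, which is therefore still the vector $v$ of Lemma~\ref{lem:identity}.

The truncated runs define maps $T_\varepsilon:B\to B$ as before. They are jointly
continuous in $(\varepsilon,\xi)$, and $T_0=T$. Choose a fixed point
$\xi_\varepsilon$ of $T_\varepsilon$ by Brouwer's theorem. Every limit point of
$\xi_\varepsilon$ is fixed by $T$, so $\xi_\varepsilon\to\xi^\star$ by compactness.
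For the rest of the proof, $F$ and all unstarred quantities are those of
$(\varepsilon,\xi_\varepsilon)$. The parameters and residuals converge to their
starred values. For small $\varepsilon$, it follows from Lemma~\ref{lem:hard} that
all $a_k$, $t_k$ and $t_k'$ are positive, so the positive parts can be dropped.

\emph{The truncated run is the run on $F$.} For $k\le j<N$,
equation~\eqref{eq:coords} gives
\[
\ip{r_k}{v_{j+1}-v_j}=-t_j'\bigl(a_j-s_k^{(j)}\bigr)
-\varepsilon\delta_{j\ell}\bigl(r_k^{(i)}-\omega\bigr).
\]
The first term is nonpositive, and the second vanishes unless $j=\ell$. If
$k=j=\ell$, the second term is negative for small $\varepsilon$, by~\eqref{eq:sign}.
If $k<j=\ell$, the sum of both terms tends to $-t_\ell^\star a_\ell^\star<0$. Hence
Lemma~\ref{lem:chain}(i) applies for small $\varepsilon$. As $\Rat(H)<1$, the output
lies in $B$ by~\eqref{eq:far}, so it equals $\xi_\varepsilon$.

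\emph{The final gradient is too large.} Since every $t_k$ is positive, \eqref{eq:t}
gives $y=0$ in Lemma~\ref{lem:identity}. Thus $z(\xi_\varepsilon)=v_N$ and
$\nabla F(\xi_\varepsilon)=G$. The defects are
$D_k=\varepsilon\delta_{k\ell}\,\omega-\varepsilon\delta_{ki}(\eta_i-a_i)$,
so~\eqref{eq:identity} and~\eqref{eq:gap} yield
\[
\Rat(H)\ge\norm G^2\ge\tau+\frac{4\varepsilon}{(1-q)^2A_{N-\ell}}
\Bigl(\omega-\frac{1-q}2A_{N-\ell}\,\gamma_i\Bigr).
\]
By~\eqref{eq:sign}, the right-hand side exceeds $\tau$ for small $\varepsilon$, a
contradiction.
\end{proof}

\begin{proof}[Proof of the uniqueness in Theorem~\ref{thm:main}]
Let $\Rat(H)=\tau$ and $\ell<N$, and omit the stars. For $i=\ell$,
Lemma~\ref{lem:residual} and~\eqref{eq:gap} give
$r_\ell^{(\ell)}=\eta_\ell-a_\ell$, so $s_\ell^{(\ell)}=a_\ell>0$
by~\eqref{eq:coords}. The only point of $K_\ell$ with this coordinate is $v_\ell$,
hence $s_\ell=v_\ell$. The cases $i<\ell$ of the lemma now determine $x_\ell\in
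E_\ell$ through $(1-q)x_\ell=r_\ell+v_\ell-\eta$. Also, $x_N=\xi^\star$.

The iterates $x_0,\dots,x_N$ and the gradients $qx_\ell+v_\ell$, $\ell<N$, are
therefore the same for all optimal methods. These gradients lie in $a_\ell
e_\ell+E_\ell$ with $a_\ell>0$, so they are linearly independent,
and~\eqref{eq:method} determines $H$. By Proposition~\ref{prop:rate} and the lower
bound, ITEM-GG is optimal, so $H$ is its matrix.
\end{proof}

\section*{Statements and Declarations}

\noindent\textbf{Use of generative AI.} This text and its proofs were produced by a
language model. The calculations have not been checked with software.

\appendix

\section{Proof for Section~\ref{sec:statement}}
\label{app:rate}

The calculation below is the potential argument of~\cite[Lemma~5.3]{vggt}, summed
over the iterations. It combines the same inequalities with the same weights.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
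Let $f\in\Fq$, $g_k:=\nabla f(x_k)$, $p_k:=x_k-g_k$ and $s_k:=g_k-qx_k$.

\emph{The inequality.} The function $\tilde f:=f-\frac q2\norm\cdot^2$ is convex and
$(1-q)$-smooth, with $\nabla\tilde f(x_k)=s_k$. By~\cite[Theorem~2.1.5]{nesterov},
\[
\tilde f(x_i)\ge\tilde f(x_j)+\ip{s_j}{x_i-x_j}+\frac{\norm{s_i-s_j}^2}{2(1-q)} .
\]
With $\varphi_k:=(1-q)\tilde f(x_k)-\frac12\norm{s_k}^2$ and $(1-q)x_k=p_k+s_k$, this
reads $J_{i,j}:=\varphi_i-\varphi_j-\ip{s_j}{p_i-p_j}\ge0$. Expanding shows that
\[
J_{j,j+1}+J_{N,j}-J_{N,j+1}=\ip{s_{j+1}-s_j}{p_N-p_j}.
\]
Sum these identities over $j<N$ with the weights $1/A_{N-j}$. The weights increase
with $j$ and $J_{N,N}=0$, so the sum is nonnegative. Since
$p_k-p_{k-1}=-(g_k+m_k)$, we obtain
\begin{equation}\label{eq:summed}
\sum_{k=1}^N\ip{\zeta_k}{g_k+m_k}\le0,\qquad\text{where}\quad
\zeta_k:=\sum_{j<k}\frac{s_{j+1}-s_j}{A_{N-j}} .
\end{equation}

\emph{The partial sums.} From~\eqref{eq:A} and~\eqref{eq:coeffs},
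\[
\frac{A_n}{A_{n+1}}=(1-q)\frac{\alpha_n-\beta_n}{\alpha_n+\beta_n},\qquad
\theta_n=\frac{\alpha_n-\beta_n}{2\alpha_n},\qquad
(1-q)\beta_{n+1}=\beta_n+q\alpha_n .
\]
The last relation holds because
$(\beta_n+q\alpha_n)^2-q(\alpha_n+\beta_n)^2=(1-q)^2$. Writing $n=N-k$, we claim
that
\begin{equation}\label{eq:zeta}
A_{n+1}\zeta_k=g_k+qm_k-(1-q)\frac{\beta_{n+1}}{\alpha_n}m_k
=g_k-\frac{\beta_n}{\alpha_n}m_k\qquad(1\le k\le N).
\end{equation}
The second equality is the last relation above. For the first, note that
$s_{k+1}-s_k=g_{k+1}+qm_{k+1}-(1-q)g_k$. The case $k=1$ follows from
$g_0=\beta_Nm_1/\alpha_{N-1}$. If~\eqref{eq:zeta} holds for some $k<N$, then
\[
A_n\zeta_{k+1}=\frac{A_n}{A_{n+1}}\Bigl(g_k-\frac{\beta_n}{\alpha_n}m_k\Bigr)
+s_{k+1}-s_k
=g_{k+1}+qm_{k+1}-\frac{2(1-q)\beta_n}{\alpha_n+\beta_n}\,(g_k+\theta_nm_k).
\]
This is the claim for $k+1$, since
$m_{k+1}=\frac{2\alpha_{n-1}}{\alpha_n+\beta_n}(g_k+\theta_nm_k)$.

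\emph{Telescoping.} We have $\beta_n/\alpha_n=1-2\theta_n$ and
$1-\theta_n=(1-q)\sqrt{A_{n+1}}/(2\alpha_n)$. By~\eqref{eq:zeta}, the $k$th term
of~\eqref{eq:summed} is thus the difference of squares $U_k-V_k$, where
\[
U_k:=\frac{\norm{g_k+\theta_nm_k}^2}{A_{n+1}},\qquad
V_k:=\frac{(1-q)^2}{4\alpha_n^2}\norm{m_k}^2 .
\]
By~\eqref{eq:coeffs}, $V_{k+1}=U_k$ for $1\le k<N$, so~\eqref{eq:summed} reduces to
$U_N\le V_1$. Finally, $U_N=\frac14(1-q)^2\norm{g_N}^2$ and
$V_1=\frac14(1-q)^2\,\tau\norm{g_0}^2$.
\end{proof}

\end{document}
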